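# The Uplink Capacity Needed to Match a Centralized Clairvoyant Compressor in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with error feedback, compression enters the convergence bound through the total squared residual of the averaged update. This paper compares $K$ separate, causal devices with an ideal encoder that sees all averaged updates in advance and sends one word per round from an arbitrary $B$-bit codebook. The updates are bounded but otherwise arbitrary, all devices participate in every round, and randomness is shared.

For every sufficiently large $\rho$, a framework is proposed whose expected total residual is at most $\rho$ times the ideal one, plus a prescribed tolerance. Each device sends about $B\ln(K\rho)/\ln\rho$ bits per round, plus a polylogarithmic overhead. The server has unlimited computation and returns one-bit acknowledgments within each round.

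A nearly matching converse is proved for all interactive protocols. It holds for sign and ternary value-position codebooks of positive rate, when $K$ is large, $\rho$ is at most polynomial in $K$, and the updates may be strongly heterogeneous. In this regime, for large $B$ and fixed $\kappa>1$, the best factor attainable with $\kappa B$ bits is $K^{1/(\kappa-1)}$, up to powers of $\ln K$. A polynomial-time variant with one message per round and a larger additive error is given for sparse codewords.

## I. Introduction

Federated learning (FL) trains a model at a parameter server (PS) from updates computed by $K$ devices [2]. A wireless uplink may offer well under one bit per model entry in each round, so the updates must be compressed heavily. Error feedback [4] makes this tolerable by carrying whatever was not delivered into the next round.

Yun, Oh, Jeon and Poor [1] asked how a given uplink capacity should be spent. Their framework, FedSpar, follows the value-position approach of [3]. Each device describes the positions and quantized values of its $S$ largest entries, and tunes $S$ and the quantizer to minimize its own residual in the current round.

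Their convergence proof depends on a different quantity: the squared residual of the *average* update, summed over *all* rounds. The two objectives can be far apart. Suppose that two devices hold $c+h$ and $c-h$, where $c$ is sparse and $h$ has $S$ large entries outside the support of $c$. Both devices spend their budgets on $\pm h$, and the PS learns nothing about the average $c$.

The sum over rounds was singled out by Sahu et al. [5]. They regarded its minimization as intractable, and solved a simplified problem in which the error-compensated inputs are held fixed. The tight analysis of error feedback in [6] concerns worst-case rates of specific algorithms. Universal schemes for individual sequences [7], [8] compete with codes of zero or limited delay and have a single encoder.

The average over devices can be targeted by linear encoders, as in quantized compressed sensing [9] and sketching [10], [11]. The resulting guarantees rest on sparsity assumptions or on worst-case contraction factors. Modulo coding of sums goes back to Körner and Marton [12], and was developed for Gaussian sources in [13]. An overhead of order $\log K$ bits per party is known to be necessary for testing a single modular sum [14].

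To our knowledge, none of these works determines how much capacity separate, causal devices need to compete with the best use of a compressor on the averaged updates. Our contributions to this question are as follows.

- **Achievability.** For every $B$-bit codebook and every large $\rho$, a factor $\rho$ is attained with $B\ln(K\rho)/(\ln\rho-O(\ln\ln\rho))$ bits per device per round, plus a polylogarithmic term (Theorem 1). The scheme uses acknowledgments within a round and an exponential-time decoder. The devices need not know the codebook.
- **Converse.** For positive-rate codebooks in $\{0,\pm1\}^N$, large $K$, and $\rho$ at most polynomial in $K$, every protocol needs $B\ln(K\rho)/(\ln\rho+O(\ln\ln K))$ bits on suitably heterogeneous updates (Theorem 2). This identifies the exponent $1/(\kappa-1)$ (Corollary 1).
- **Complexity reduction.** Against real-valued $S$-sparse codewords, a polynomial-time scheme with one message per round attains the factor $1+\epsilon$, with an additive error proportional to the squared bound on the averaged update (Theorem 3).
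- **Convergence.** For a smooth non-convex loss and full participation, the worst-device term in the bound of [1] is replaced by a multiple of the hindsight optimum for the averaged updates (Corollary 2).

The constants are large and have not been optimized. The results describe limits rather than a ready implementation.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\langle y\rangle$ is the distance from $y\in\mathbb R$ to the nearest integer. We write $(\tau,t]=\{\tau+1,\dots,t\}$. The symbols $h$, $I$ and $D$ denote differential entropy, mutual information and relative entropy.

## II. System Model

In round $t\in\{1,\dots,T\}$, device $k$ computes an update $g_{k,t}\in\mathbb R^N$. Define
$$g_t=\frac1K\sum_{k=1}^K g_{k,t},\qquad x_{k,t}=\sum_{u\le t}g_{k,u},\qquad x_t=\sum_{u\le t}g_u .$$
At the end of the round, the PS forms an estimate $z_t$ of $x_t$, with $z_0=0$. It updates the model by $w_{t+1}=w_t-\gamma(z_t-z_{t-1})$. The *residual* is $\Delta_t=x_t-z_t$. In FedSpar with full participation and equal weights, $\Delta_t$ is the average of the locally stored errors.

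*Assumption 1:* All devices participate in every round, and $\|g_{k,t}\|\le G$. The updates of round $t$ may depend arbitrarily on the past, but are independent of the shared randomness used from round $t$ onward.

- **Uplink.** Each device sends at most $R$ bits per round. In the notation of [1], $R=CN$. The downlink is unconstrained. A round may consist of several exchanges, scheduled by the PS from what it has received.
- **Benchmark.** Fix a finite codebook $\mathcal C\subset\mathbb R^N$, and let $B=\log_2|\mathcal C|$. One example is the set of possible FedSpar reconstructions for fixed rotation matrices. Define
$$\mathrm{OPT}=\min_{c_1,\dots,c_T\in\mathcal C}\ \sum_{t=1}^T\Big\|x_t-\sum_{u\le t}c_u\Big\|^2. \tag{1}$$

The minimum is taken in hindsight, on the updates that actually occurred. No compressor with outputs in $\mathcal C$ can leave a smaller total residual on these averages, even if it sees them all in advance.

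A scheme is *$(\rho,\delta)$-competitive* if, for every update process satisfying Assumption 1,
$$\mathbb E\sum_{t=1}^T\|\Delta_t\|^2\le\rho\,\mathbb E[\mathrm{OPT}]+\delta^2. \tag{2}$$

## III. Federated Learning via Modulo Probing (FedMod)

The framework uses positive integers $q$ and $r$, a power of two $Q$, and a number $\eta\le1/100$ whose reciprocal is an integer. Put
$$\Gamma=Q/\sqrt K,\qquad b=\log_2\big(\sqrt\eta\,\Gamma/12\big),$$
and assume $b\ge1$. It also uses error levels $\ell_j=\ell_0(1+\eta)^j$ for $-1\le j\le J$, where $\ell_J\ge TG$.

### A. Compression Strategy

The basic transmission in round $t$ is a *probe*, specified by an *anchor* $\tau<t$ and a *period* $p>0$. Fresh shared randomness provides independent vectors $a_i\sim\mathcal N(0,I_N)$ and dithers $\omega_{k,i}$ uniform on $[0,1)$. Device $k$ sends
$$m_{k,i}=\Big\lfloor \frac{Q}{Kp}\,a_i^{\mathsf T}(x_{k,t}-x_{k,\tau})+\omega_{k,i}\Big\rfloor \bmod Q,\qquad i=1,\dots,r .$$
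This is a multi-device form of the periodic quantizer of [15]. With $v=x_t-x_\tau$, the PS obtains
$$\theta_i=\frac1Q\sum_k\Big(m_{k,i}-\omega_{k,i}+\frac12\Big)\equiv \frac{a_i^{\mathsf T}v}{p}+n_i \pmod 1. \tag{3}$$
Because of the dithers, $n_i$ is independent of $a_i$ and is a sum of $K$ independent variables uniform on $[-\frac1{2Q},\frac1{2Q}]$.

### B. Reconstruction Strategy

The PS keeps a distribution $\mu$ on codeword sequences $c\in\mathcal C^T$. For the current probe, it computes
$$v(c)=\sum_{u\in(\tau,t]}c_u,\qquad \Lambda(c)=\exp\Big(-\frac{\eta\Gamma^2}{8}\sum_{i=1}^r\big\langle\theta_i-a_i^{\mathsf T}v(c)/p\big\rangle^2\Big),$$
and $Z=\sum_c\mu(c)\Lambda(c)$.

- If $Z\ge2^{-rb}$, the probe is **accepted**. The PS draws $c$ with probability $\mu(c)\Lambda(c)/Z$ and takes $z_\tau+v(c)$ as its new candidate for $z_t$.
- Otherwise the probe is **rejected**, and the PS updates
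$$\mu(c)\leftarrow\mu(c)\Big(\frac12+\frac{\Lambda(c)}{2Z}\Big). \tag{4}$$

### C. Error Feedback Strategy

Each finished round $\tau$ has a level $j_\tau$, which certifies $\|\Delta_\tau\|\le\ell_{j_\tau}$ with high probability. We set $j_0=-1$.

When the current candidate has level $j$, the next probe has period $p=\ell_{j-1}-\ell_{j-2}$. Its anchor is the latest unretired round $\tau<t$ with $j_\tau\le j-2$. A round $\tau\ge1$ is *retired* once it has anchored $q/\eta$ rejected probes. Round $0$ is never retired. Retirement prevents a round in which the benchmark itself has a large error from being reused indefinitely.

### D. Summary

**Procedure 1 (FedMod).** Start with $\mu$ uniform. In each round $t$:

1. Set $j=J$ and take $0$ as the candidate.
2. While $j\ge1$ and fewer than $q$ probes of this round have been rejected:
   - The devices send the probe specified in Section III-C.
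   - On acceptance, the PS replaces the candidate and decreases $j$ by one. On rejection, it applies (4).
   - The PS broadcasts its one-bit decision.
3. Set $j_t=j$. Let $z_t$ be the projection of the candidate onto the ball of radius $TG$.

A round contains at most $q+J$ probes. The devices can infer all anchors and periods from the acknowledgments, and the PS needs only the sum of their symbols modulo $Q$.

## IV. Capacity and Convergence Analysis

### A. Achievability

We say that a probe *fits* a sequence $c$ if $\|v-v(c)\|\le p/\Gamma$.

**Lemma 1.** *Condition on everything that precedes a probe, and fix $c$.*

*(i) If $\|v-v(c)\|>p$, then $\mathbb E[\Lambda(c)]\le2^{-r(b+1)}$.*

*(ii) If the probe fits $c$, then $\mathbb E[\Lambda(c)^{-1/\eta}]\le2^{r/2}$.*

**Lemma 2.** *Suppose that $J\le q$, $r\ge1/\eta$ and $B\le(1-10\eta)qrb$. With probability at least $1-T^22^{-r}$, the following holds for every window $\mathcal I$ of consecutive rounds and every $c\in\mathcal C^T$. At most $(1-6\eta)q|\mathcal I|$ rejected probes both fit $c$ and have $(\tau,t]\subseteq\mathcal I$.*

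**Theorem 1.** *There are absolute constants $\rho_0$ and $c_0$ with the following property. Let $K,T\ge1$, $\rho\ge\rho_0$ and $0<\delta\le G$, and let $\mathcal C$ be any finite codebook. Under Assumption 1, FedMod with suitable parameters is $(\rho,\delta)$-competitive and uses*
$$R\le\frac{\ln(K\rho)}{\ln\rho-c_0\ln\ln\rho}\,B+c_0\ln^5\frac{K\rho TG}{\delta}. \tag{5}$$

*Proof:* The two lemmas and the theorem are proved in Appendix A. ∎

The leading term has a simple interpretation. A symbol costs $\log_2Q$ bits, and about $\log_2\Gamma$ of them survive the $K$ rounding errors. A probe separates distances whose ratio is $\Gamma$, so $\rho\approx\Gamma^2$ and $Q^2\approx K\rho$.

In particular, apart from the polylogarithmic term, $O(B\log 2K)$ bits give an absolute constant factor. For fixed $K$, a capacity of $(1+\epsilon)B$ gives a factor that depends only on $K$ and $\epsilon$.

### B. Converse

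The next theorem allows encoders that know the codebook, and any amount of interaction.

**Theorem 2.** *For every $A\ge1$ there are constants $K_0$ and $c_1$ with the following property. Let $K\ge K_0$ and $1\le\rho\le K^A$. Let $\mathcal C\subseteq\{0,\pm1\}^N$ have $B\ge N/A$, and suppose that $T=1$ or $0\in\mathcal C$. If $G\ge K^2\sqrt N$ and $\delta\le\sqrt N/K$, then every $(\rho,\delta)$-competitive scheme has*
$$R\ge\frac{\ln(K\rho)}{\ln\rho+c_1\ln\ln K}\,B. \tag{6}$$

*Proof:* See Appendix B. ∎

The theorem covers sign quantization, and value-position codes with one-bit values and a fixed ratio $S/N$. The condition on $G$ permits local updates that are much larger than their average.

**Corollary 1.** *Fix $\kappa>1$ and $A\ge1$. Let $\mathcal C$ and $T$ be as in Theorem 2, with $G=K^2\sqrt N$, $\delta=\sqrt N/K$ and $B\ge\ln^6(KT)$. Let $\rho^\star$ be the infimum of the factors $\rho\ge1$ attainable with $R\le\kappa B$. There is a constant $c=c(\kappa,A)$ such that, for all large $K$,*
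$$K^{1/(\kappa-1)}(\ln K)^{-c}\le\rho^\star\le K^{1/(\kappa-1)}(\ln K)^{c}.$$

*Proof:* For the upper bound, take $\rho=K^{1/(\kappa-1)}(\ln K)^c$ with $c$ large. The first term of (5) is then at most $\kappa B-\Omega(B\ln\ln K/\ln K)$, and the second is $O(B/\ln K)$.

For the lower bound, we may assume $\rho\le K^{1/(\kappa-1)}$ and enlarge $A$ accordingly. Then (6) gives $(\kappa-1)\ln\rho\ge\ln K-\kappa c_1\ln\ln K$. ∎

The converse uses only one round, where foresight has no value. Thus the exponent comes from the separation of the devices, and causality over a long horizon does not increase it.

### C. Complexity Reduction for Value-Position Encoding

Let $\mathrm{OPT}_S$ denote (1) with $\mathcal C$ replaced by the set of all $S$-sparse real vectors.

**Theorem 3.** *Let $1\le S\le N/2$ and $0<\epsilon\le1$. Suppose that Assumption 1 holds and that $\|g_t\|\le\bar G$ for a known $\bar G\in(0,G]$. There is a scheme with one uplink message per device per round and*
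$$R=O\Big(\epsilon^{-5}S\log\frac NS\,\log 2K+\log\frac{NTG}{\bar G}\Big)$$
*that satisfies*
$$\mathbb E\sum_t\|\Delta_t\|^2\le(1+\epsilon)\,\mathbb E[\mathrm{OPT}_S]+\epsilon T\bar G^2 .$$
*It uses a number of real arithmetic and elementary-function operations that is polynomial in $N$, $T$, $K$ and $1/\epsilon$.*

*Proof:* See Appendix C. ∎

### D. Convergence Rate

*Assumption 2:* The global loss $F$ is $\beta$-smooth and bounded below by $F^\star$. Given the past, $g_t$ has mean $\nabla F(w_t)$ and variance at most $\bar\sigma^2$.

**Corollary 2.** *Under Assumptions 1 and 2, any $(\rho,\delta)$-competitive scheme with $\gamma\le1/(2\beta)$ satisfies*
$$\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\le\frac{4(F(w_1)-F^\star)}{\gamma T}+2\gamma\beta\bar\sigma^2+\frac{2\gamma^2\beta^2}{T}\big(\rho\,\mathbb E[\mathrm{OPT}]+\delta^2\big).$$

*Proof:* As in [1], [4], let $\tilde w_t=w_t-\gamma\Delta_{t-1}$, so that $\tilde w_{t+1}=\tilde w_t-\gamma g_t$. Smoothness and the inequality $-2u^{\mathsf T}u'\le\|u-u'\|^2-\|u'\|^2$ give
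$$\mathbb E\big[F(\tilde w_{t+1})-F(\tilde w_t)\big]\le-\frac\gamma4\mathbb E\|\nabla F(w_t)\|^2+\frac{\gamma^3\beta^2}{2}\mathbb E\|\Delta_{t-1}\|^2+\frac{\gamma^2\beta\bar\sigma^2}{2}.$$
Sum over $t$ and apply (2). ∎

With FedMod, the size $G$ of the local updates enters only through the logarithm in (5).

## V. Conclusion

Under full participation, $K$ causal devices can come within a large factor $\rho$ of any centralized clairvoyant $B$-bit compressor by sending about $B\ln(K\rho)/\ln\rho$ bits each per round. For ternary codebooks of positive rate and heterogeneous updates, the resulting exponent of $K$ cannot be improved.

The converse concerns the residual, and is not a lower bound on the gradient norm. For constant $\rho$, the two capacity bounds differ by a factor of order $\ln\ln K$. Partial participation and an efficient decoder with the optimal exponent remain open.

## Appendix A: Proof of Theorem 1

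### Proof of Lemma 1

By (3), $\theta_i-a_i^{\mathsf T}v(c)/p$ is congruent modulo one to $Y_i=a_i^{\mathsf T}(v-v(c))/p+n_i$. The $Y_i$ are independent.

In case (i), $Y_i$ has an independent Gaussian component of variance at least one. Its density modulo one is therefore at most $1+2\sum_{k\ge1}e^{-2\pi^2k^2}<1.01$. Each of the $r$ factors of $\Lambda(c)$ has mean at most
$$1.01\,\frac{\sqrt{8\pi}}{\sqrt\eta\,\Gamma}\le\frac6{\sqrt\eta\,\Gamma}=2^{-b-1}.$$

In case (ii), Hoeffding's lemma shows that $\Gamma Y_i$ is sub-Gaussian with variance proxy $1+\frac14$. Hence $\mathbb E e^{\Gamma^2Y_i^2/8}\le(1-\frac5{16})^{-1/2}\le\sqrt2$. It remains to use $\langle Y_i\rangle\le|Y_i|$. ∎

### Proof of Lemma 2

Fix $\mathcal I$ and the codewords $c_{\mathcal I}=(c_u)_{u\in\mathcal I}$. Call a probe *relevant* if $(\tau,t]\subseteq\mathcal I$ and it fits $c$. Relevance depends on $c$ only through $c_{\mathcal I}$, and is determined before the randomness of the probe is drawn.

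By Lemma 1(ii), the product of $2^{-r/2}\Lambda(c)^{-1/\eta}$ over the relevant probes has mean at most one. There are at most $2q|\mathcal I|$ such probes. By Markov's inequality, except with probability $2^{-B|\mathcal I|-r}$,
$$\sum_{\text{relevant}}\log_2\frac1{\Lambda(c)}\le\eta\big(qr|\mathcal I|+B|\mathcal I|+r\big)\le3\eta qrb|\mathcal I|. \tag{7}$$
A union bound gives (7) for all $\mathcal I$ and $c_{\mathcal I}$ with the stated probability. Since $\Lambda\le1$, the bound also holds for any subset of the relevant probes.

Now follow the marginal probability of $c_{\mathcal I}$ under $\mu$. It equals $2^{-B|\mathcal I|}$ when the window begins, because earlier updates of $\mu$ involve only earlier codewords.

Each of the at most $q|\mathcal I|$ rejections in the window multiplies this marginal by at least $1/2$. A relevant rejection multiplies it by at least $2^{rb-1}\Lambda(c)$, because its factor in (4) depends only on $c_{\mathcal I}$ and $Z<2^{-rb}$.

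The marginal cannot exceed one. Hence the number $n$ of relevant rejections satisfies
$$nrb\le|\mathcal I|\,(B+q+3\eta qrb)\le(1-6\eta)\,qrb\,|\mathcal I|.\qquad∎$$

### Proof of the theorem

Assume the hypotheses of Lemma 2. They are arranged in Step 4.

*Step 1: The certificates are valid.* By Lemma 1(i), the probability that a probe is accepted and the drawn sequence has $\|v-v(c)\|>p$ is at most $2^{rb}2^{-r(b+1)}=2^{-r}$. Let $\mathcal E$ be the event that this never happens and that the conclusion of Lemma 2 holds. Then
$$\Pr(\mathcal E^c)\le(2qT+T^2)2^{-r}\le3qT^22^{-r}.$$

We work on $\mathcal E$ in Steps 1–3. The initial candidate has error at most $TG\le\ell_J$. By induction, an acceptance at level $j$ produces a candidate with error at most $\|\Delta_\tau\|+p\le\ell_{j-1}$. The final projection cannot increase the error. Therefore
$$\sum_t\|\Delta_t\|^2\le\Sigma:=\sum_t\ell_{j_t}^2 .$$

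*Step 2: High levels are rare.* The following count is modeled on the good-$\lambda$ method [16]. Let $c$ attain (1), and put $d_t=\|x_t-\sum_{u\le t}c_u\|$, with $d_0=0$. Call a rejected probe *bad* if it does not fit $c$.

Let $N_j$ be the number of rounds $t\ge1$ with $j_t\ge j$. Let $E_j$ be the number of bad probes in those rounds.

Fix $j\ge1$. Each round with $j_t\ge j$ contains exactly $q$ rejected probes, all made at levels at least $j$. Let $\mathcal U$ be the union of their intervals $(\tau,t]$, and split $\mathcal U$ into maximal windows. By Lemma 2,
$$qN_j-E_j\le(1-6\eta)q|\mathcal U| .$$

Consider a round $u$ in one of these windows $\mathcal I$, and suppose that $j_u\le j-2$. Then $\tau<u<t$ for one of the probes above. Round $u$ was passed over as an anchor, so it must already have been retired. It therefore anchored $q/\eta$ rejections in the rounds $(u,t]\subseteq\mathcal I$.

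The window contains at most $q|\mathcal I|$ rejections, so at most $\eta|\mathcal I|$ of its rounds have $j_u\le j-2$. Thus $(1-\eta)|\mathcal U|\le N_{j-1}$, and
$$N_j\le(1-5\eta)N_{j-1}+E_j/q. \tag{8}$$

*Step 3: Summing over the levels.* Multiply (8) by $\ell_j^2-\ell_{j-1}^2$ and sum over $1\le j\le J$. Consecutive weights have ratio $(1+\eta)^2$, and $(1+\eta)^2(1-5\eta)\le1-3\eta$. Hence
$$\Sigma-T\ell_0^2\le(1-3\eta)\Sigma+\frac1q\sum_{\text{bad probes}}\ell_{j_t}^2 .$$

A bad probe made at level $j'\ge j_t$ satisfies $\eta\ell_{j'-2}=p<\Gamma(d_t+d_\tau)$. Consequently $\ell_{j_t}^2\le2.1\,\Gamma^2\eta^{-2}(d_t^2+d_\tau^2)$.

Each round $u\ge1$ appears at most $q$ times as $t$, and at most $q/\eta$ times as $\tau$. The last term above is therefore at most $3\Gamma^2\eta^{-3}\mathrm{OPT}$. We obtain
$$\Sigma\le\frac{\Gamma^2}{\eta^4}\,\mathrm{OPT}+\frac{T\ell_0^2}{3\eta}. \tag{9}$$

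*Step 4: Choice of parameters.* Let $1/\eta=\max\{100,\lceil\ln\rho\rceil\}$, and let $Q$ be the largest power of two with $Q^2\le K\rho\eta^4$. Then $\Gamma^2/\eta^4\le\rho$ and $4^b\ge\rho\eta^5/576$. In particular, $b\ge1$ for large $\rho$.

Let $\ell_0=\delta\sqrt{\eta/T}$, let $J$ be minimal with $\ell_J\ge TG$, and set
$$q=\frac J\eta,\qquad r=\Big\lceil\max\Big\{\frac{B}{(1-10\eta)qb},\ \frac1\eta,\ \log_2\frac{24qT^5G^2}{\delta^2}\Big\}\Big\rceil .$$
We always have $\sum_t\|\Delta_t\|^2\le4T^3G^2$, so $\mathcal E^c$ contributes at most $\delta^2/2$ to the expectation. Together with (9), this proves (2).

Each device sends at most $(1+\eta)qr\log_2Q$ bits per round. With $\mathcal L=\ln(K\rho TG/\delta)$, we have $q=O(\mathcal L^3)$. Hence
$$R\le\frac{1+\eta}{1-10\eta}\cdot\frac{\ln(K\rho)}{\ln(\rho\eta^5/576)}\,B+O(\mathcal L^5).$$
Since $\eta\ln\rho\le1$, this implies (5). ∎

## Appendix B: Proof of Theorem 2

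The idea is that the transcript must carry nearly all the information of a codeword about a partial sum of the inputs, within a limited range of noise scales. A typical device must then supply information over a wider range.

If $T>1$, let all updates before the last round vanish. The earlier messages are then independent of the final inputs, so it suffices to treat $T=1$.

In this appendix $B$ and $R$ are in nats, $L=\ln K$, and implicit constants depend only on $A$. We may assume $R\le(A+1)BL$, since otherwise (6) holds. The symbols $Z,Z_k,Z_k'$ denote independent standard Gaussian vectors in $\mathbb R^N$.

*Step 1: The input distribution.* Let $C$ be uniform on $\mathcal C$. Independently, let $U_1,\dots,U_{K-1}$ be i.i.d. $\mathcal N(0,L^2I_N)$. Set
$$U_K=C-\sum_{k<K}U_k,\qquad g_{k,1}=K(U_k+\sigma Z_k'),\qquad\sigma^2=\frac1{K\rho L^2}.$$
Then $\mathbb E\|x_1-C\|^2=N/(\rho L^2)$.

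A device whose input has norm above $G$ replaces it by zero. By Markov's inequality, this happens to some device with probability $O(L^2/K)$. On the complementary event, (2) applies to each fixed input. This event therefore contributes at most $6N/L^2$ to $\mathbb E\|z_1-C\|^2$.

Rounding $z_1$ entrywise thus recovers $C$ with average symbol error probability $O(L^{-2})$. Fix the randomness of the scheme so that this remains true. Let $\Pi$ be the uplink transcript, padded so that every device uses its full budget. Fano's inequality, applied to each entry, gives
$$I(\Pi;C)\ge B-O(N\ln L/L^2)\ge B-O(B/L). \tag{10}$$

*Step 2: A nearly independent group of devices.* The inputs that produce a given transcript $\pi$ form a product set. Let $\phi_{k,\pi}(u)$ be the probability that $K(u+\sigma Z_k')$ lies in its $k$-th factor. Then
$$\Pr(\Pi=\pi\mid U_1,\dots,U_{K-1})\le\prod_{k<K}\phi_{k,\pi}(U_k).$$
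The right side sums over $\pi$ to at most $e^R$, because the other inputs and the bits of device $K$ determine the transcript.

Multiplying the right side by $e^{-R}$ and by the prior density of $U_{<K}$ gives a sub-probability law for $(U_{<K},\Pi)$. The relative entropy of the true law with respect to it is at most $R$. Let $\nu_{k,\pi}$ be the density proportional to $\phi_{k,\pi}(u)e^{-\|u\|^2/(2L^2)}$. The chain rule gives
$$\mathbb E\,D\Big(P_{U_{<K}\mid\Pi}\,\Big\|\,\prod_{k<K}\nu_{k,\Pi}\Big)\le R .$$
By independence of $U_1,\dots,U_{K-1}$, we also have $\sum_{k<K}I(\Pi;U_k)\le KR$.

Among the first $K-1$ devices, choose $\lceil L^5\rceil$ disjoint groups of size $m=\lfloor(K-1)/\lceil L^5\rceil\rfloor$. Relative entropy with respect to a product measure is superadditive, a fact used similarly in [17]. Averaging over the groups, we find a group $\mathcal G$ with
$$\frac1m\sum_{k\in\mathcal G}I(\Pi;U_k)+L^4\xi\le\Big(1+\frac2L\Big)R,\qquad \xi:=\mathbb E\,D\Big(P_{U_{\mathcal G}\mid\Pi}\Big\|\prod_{k\in\mathcal G}\nu_{k,\Pi}\Big). \tag{11}$$
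In particular, $\xi=O(B/L^3)$.

Let $Y=\sum_{k\in\mathcal G}U_k$, and define
$$f(s)=h(Y+\sqrt sZ\mid\Pi),\qquad f_1(s)=\frac1m\sum_{k\in\mathcal G}h(U_k+\sqrt sZ\mid\Pi).$$
These are finite because $\Pi$ takes finitely many values. If $V\sim\mathcal N(0,tI_N)$ is independent of everything else, then
$$f(s+t)-f(s)=I(V;Y+\sqrt sZ+V\mid\Pi). \tag{12}$$
The same identity for single devices, together with data processing, shows that $f_1$ is nondecreasing and concave. We write $f_1'$ for its right derivative.

Since conditioning reduces entropy, (11) gives
$$f_1(L)-f_1(0)\le\frac N2\ln\Big(1+\frac1L\Big)+\Big(1+\frac2L\Big)R. \tag{13}$$
The remaining steps bound the left side from below.

*Step 3: The transcript reveals the group sum below noise variance $L$.* Let $\bar Y=Y-C$ and $W=Y+\sqrt LZ$. The scheme can be viewed as a two-party protocol with inputs $Y$ and $\bar Y$. The first party privately samples the inputs of $\mathcal G$ given $Y$. The second samples the other $U_k$ with $k<K$, and obtains $U_K$ from $\sum_{k\notin\mathcal G}U_k=-\bar Y$.

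For such a protocol,
$$I(\Pi;Y\mid W)\ge I(\Pi;Y\mid\bar Y,W).$$
This is the comparison of external and internal information in [18]. To verify it, expand both sides over the transmitted bits. A bit of the second party contributes nothing on the right. A bit of the first party is conditionally independent of $\bar Y$ given $Y$, $W$ and the earlier bits, so it contributes at least as much on the left.

The left side equals $I(\Pi;Y)-I(\Pi;W)$, which is at most $f(L)-f(0)$. The right side equals $I(\Pi;C\mid\bar Y,W)$, which is at least $I(\Pi;C)-I(C;\bar Y\mid W)$.

Given $W$, the vector $Y$ is Gaussian, independent of $C$, with variance at least $L/2$ per entry. Hence $I(C;\bar Y\mid W)\le N/L$. By (10),
$$f(L)-f(0)\ge B-O(B/L). \tag{14}$$

*Step 4: Very small scales contribute little.* Let $s_0=m\sigma^2/L$ and $V\sim\mathcal N(0,s_0I_N)$. By (12) and data processing,
$$f(s_0)-f(0)\le h\big((U_k+V/m)_{k\in\mathcal G}\mid\Pi\big)-h(U_{\mathcal G}\mid\Pi).$$
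Bounding the first entropy by a cross-entropy gives
$$f(s_0)-f(0)\le\xi+\sum_{k\in\mathcal G}\mathbb E\ln\frac{\nu_{k,\Pi}(U_k)}{\nu_{k,\Pi}(U_k+V/m)} .$$
The function $\phi_{k,\pi}(u)e^{\|u\|^2/(2\sigma^2)}$ is the Laplace transform of a positive measure, so it is log-convex. Thus $-\nabla^2\ln\nu_{k,\pi}\preceq2\sigma^{-2}I_N$.

Since $V$ is symmetric and independent of $(U_k,\Pi)$, each summand is at most $Ns_0/(m^2\sigma^2)$. Therefore
$$f(s_0)-f(0)\le\xi+N/L=O(B/L). \tag{15}$$

*Step 5: From the group sum to single devices.* We claim that, for all $s,t>0$ and all integers $1\le n\le m$,
$$f(s+t)-f(s)\le\frac tn\,f_1'\Big(\frac sn\Big)+\xi. \tag{16}$$
The proof adapts the data-processing proof of the Fisher information inequality [19] to nearly independent variables.

Choose $\mathcal G'\subseteq\mathcal G$ of size $n$, and let $V\sim\mathcal N(0,tI_N)$. For $k\in\mathcal G'$, put $X_k=U_k+\sqrt{s/n}\,Z_k$ and $X_k'=X_k+V/n$. For the other $k\in\mathcal G$, put $X_k'=X_k=U_k$. By (12) and data processing,
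$$f(s+t)-f(s)\le h(X'_{\mathcal G}\mid\Pi)-h(X_{\mathcal G}\mid\Pi).$$

The difference $\sum_kh(X_k\mid\Pi)-h(X_{\mathcal G}\mid\Pi)$ is the expected relative entropy to the closest product law. It is at most $\xi$, by data processing. Subadditivity of entropy then gives
$$f(s+t)-f(s)\le\xi+\sum_{k\in\mathcal G'}\big[h(X_k'\mid\Pi)-h(X_k\mid\Pi)\big].$$
Averaged over $\mathcal G'$, the sum equals $n\,[f_1(s/n+t/n^2)-f_1(s/n)]$. Concavity yields (16).

*Step 6: Integration over scales.* Let $s_i=s_0(1+1/L)^i$, and let $M$ be minimal with $s_M\ge L$. Put
$$w=\ln(L/s_0)=\ln(L^4\rho K/m)=\ln\rho+O(\ln L).$$
Then $w=O(L)$ and $M/L\le w+O(1)$. In particular, $M\xi=O(B/L)$.

Let $\alpha_i=f(s_{i+1})-f(s_i)-\xi$ for $0\le i<M$. By (14) and (15), $\sum_i\alpha_i\ge B-O(B/L)$. Let $i^*$ maximize $\alpha_i$.

Write $\psi(u)=uf_1'(u)$. Taking $s=s_i$ and $t=s_i/L$ in (16) gives
$$\psi(s_i/n)\ge L\alpha_i\qquad(1\le n\le m).$$
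By concavity, $f_1(u)-f_1(u')\ge(1-u'/u)\psi(u)$ whenever $0<u'<u$. Apply this to consecutive terms of the increasing sequence
$$\frac{s_{-1}}m,\ \frac{s_0}m,\ \dots,\ \frac{s_{i^*}}m,\ \frac{s_{i^*}}{m-1},\ \dots,\ \frac{s_{i^*}}2,\ s_{i^*},\ s_{i^*+1},\ \dots,\ s_{M-1},$$
which lies in $(0,L)$. We obtain
$$f_1(L)-f_1(0)\ge\frac L{L+1}\sum_i\alpha_i+L\alpha_{i^*}\sum_{n=2}^m\frac1n\ge\big(1-O(1/L)\big)B\Big(1+\frac{\ln m-1}{w+O(1)}\Big).$$

Finally, $w+\ln m-1\ge\ln(K\rho)$. Comparing with (13) gives
$$R\ge\big(1-O(1/L)\big)\frac{\ln(K\rho)}{w+O(1)}\,B .$$
Since $w=O(L)$, the first factor can be absorbed into the $O(1)$ term. This proves (6). ∎

## Appendix C: Proof of Theorem 3

The decoder combines exponential weights with restarts, in the spirit of [20]. Step 2 is an exponential-moment argument of the kind used in [21].

*The uplink.* Set
$$\vartheta=\frac{\epsilon}{1200},\qquad Q=\lceil2\sqrt K\rceil,\qquad B_0=6S\ln\frac{4N}S,\qquad r=\Big\lceil\frac{128B_0}{\vartheta^5}\Big\rceil .$$
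Before round $t$, the PS broadcasts a *scale* $s_t\in\{2^j\bar G:j\ge0\}$, with $s_1=\bar G$. The devices send one probe with anchor $0$ and period $p=2\pi s_t/\sqrt\vartheta$. The PS computes
$$\tilde x_t=z_{t-1}+\frac{p}{2\pi\gamma_Qr}\sum_{i=1}^ra_i\sin\big(2\pi(\theta_i-a_i^{\mathsf T}z_{t-1}/p)\big),$$
where $\gamma_Q=\mathbb E\cos(2\pi n_i)\ge1-K\pi^2/(6Q^2)>1/2$.

In the same message, device $k$ sends $A_tx_{k,t}$, where $A_t$ is a fresh $6\times N$ standard Gaussian matrix. This vector is rounded to within $\upsilon_t=\bar G\|A_t\|_F/\sqrt{6N}$ in norm, which takes $O(\log(NTG/\bar G))$ bits.

After computing $z_t$ without using $A_t$, the PS obtains a number $\hat e_t$ between $\|A_t\Delta_t\|$ and $\|A_t\Delta_t\|+2\upsilon_t$. It takes as $s_{t+1}$ the smallest scale that is at least $\min\{\hat e_t,2T\bar G\}+\bar G$.

*The decoder.* For each scale $s$, let $\nu_s$ be a product sub-probability measure on the grid $(\vartheta s/\sqrt N)\mathbb Z^N$. Each coordinate puts mass $1-S/N$ on index $0$. It puts mass $S/(4Nk^2)$ on index $k$, for $1\le|k|\le k_{\max}=\lceil4T^2\sqrt N/\vartheta\rceil$.

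In round $t$, let $s=s_t$. Let $t^-$ be the previous round with this scale, or $0$ if there is none. Define the sub-probability kernel
$$P_t(y\mid y^-)=\tfrac12\,\nu_s^{*(t-t^-)}(y-y^-)+\sum_{t^-<\tau<t}2^{-(t-\tau+1)}\nu_s^{*(t-\tau)}(y-z_\tau), \tag{17}$$
where $\nu^{*n}$ is the $n$-fold convolution. With $\lambda_s=\vartheta^2r/(32s^2)$ and $\mu_0$ the point mass at $0$, set
$$\mu_t^-(y)=\sum_{y^-}\mu_{t^-}(y^-)P_t(y\mid y^-),\qquad\mu_t(y)\propto\mu_t^-(y)\,e^{-\lambda_s\|\tilde x_t-y\|^2}.$$
The output $z_t$ is the mean of $\mu_t$, projected onto the ball of radius $T\bar G$.

The likelihood factorizes over coordinates. Hence $\mu_t$ is a mixture of at most $T$ product measures, one for each restart time. Each one-dimensional factor has at most $2Tk_{\max}+1$ atoms. This gives the polynomial operation count.

*Step 1: The observations.* Let $(c_t)$ attain $\mathrm{OPT}_S$. Put $y_t=\sum_{u\le t}c_u$, $d_t=\|x_t-y_t\|$ and $e_t=\|\Delta_t\|\le2T\bar G$. For a scalar sequence, write $[\![X]\!]=(\mathbb E\sum_tX_t^2)^{1/2}$. Let
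$$\Theta=[\![e]\!]+[\![d]\!]+\bar G\sqrt T<\infty .$$

Let $\mathbb E_t$ denote expectation given everything before the probe of round $t$, and let $u_t=x_t-z_{t-1}$. Gaussian integration by parts, which also underlies the Bussgang decomposition in [1], gives
$$x_t':=\mathbb E_t\tilde x_t=z_{t-1}+e^{-\vartheta\|u_t\|^2/(2s_t^2)}u_t .$$
For any random variable $X$, symmetrization gives $\mathbb Ee^{X-\mathbb EX}\le\mathbb E\cosh2X$. Since $|\sin|\le1$, the noise $\zeta_t=\tilde x_t-x_t'$ therefore satisfies
$$\mathbb E_t\,e^{y^{\mathsf T}\zeta_t}\le\exp\Big(\frac{8s_t^2\|y\|^2}{\vartheta r}\Big)\qquad\text{for all }y. \tag{18}$$

Write $\|A_t\Delta_t\|=\chi_te_t$. Here $\chi_t^2$ is chi-squared with six degrees of freedom and independent of $e_t$, so $\mathbb E\chi_t^2=6$ and $\mathbb E\chi_t^{-4}=1/8$. The scale and the bias $o_t=\|x_t-x_t'\|$ obey
$$s_{t+1}\le2(\chi_te_t+2\upsilon_t+\bar G),\qquad o_{t+1}\le\frac\vartheta2(e_t+\bar G)\max\{1,\chi_t^{-2}\}.$$
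Also, $o_1\le\vartheta\bar G/2$ and $\mathbb E\upsilon_t^2=\bar G^2$. Consequently,
$$[\![s]\!]\le6\Theta,\qquad[\![o]\!]\le\vartheta\Theta. \tag{19}$$

*Step 2: One scale.* Fix $s$. All sums and products over $t$ in this step run over the rounds with $s_t=s$. Put
$$L_t(y)=\lambda_s\|x_t'-y\|^2,\qquad V_t(y)=2\lambda_s\zeta_t^{\mathsf T}(x_t'-y).$$
By (18), $\mathbb E_te^{\pm V_t(y)-\vartheta L_t(y)}\le1$. Define
$$W_t=\sum_y\mu_t^-(y)e^{-V_t(y)-\vartheta L_t(y)},\qquad W=\sum_{(\bar y_t)}\prod_tP_t(\bar y_t\mid\bar y_{t^-})e^{V_t(\bar y_t)-\vartheta L_t(\bar y_t)},$$
where the second sum is over all paths from $\bar y_0=0$. Then $\mathbb E_tW_t\le1$ and $\mathbb EW\le1$.

Let $Z_t=\sum_y\mu_t^-(y)e^{-L_t(y)-V_t(y)}$. The point $x_t'$ lies in the projection ball, so Jensen's inequality gives $W_t\ge Z_te^{(1-\vartheta)L_t(z_t)}$.

Let $(y_t')$ be any path from $0$, possibly chosen in hindsight. Denote its cost by $\Xi_s=-\sum_t\ln P_t(y_t'\mid y_{t^-}')$. Keeping only this path in $\prod_tZ_t$ and in $W$ gives
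$$-\sum_t\ln Z_t\le\Xi_s+\sum_t\big(L_t(y_t')+V_t(y_t')\big),\qquad\sum_tV_t(y_t')\le\Xi_s+\ln W+\vartheta\sum_tL_t(y_t').$$
Combine these inequalities and take expectations, using $\ln x\le x-1$:
$$(1-\vartheta)\,\mathbb E\sum_t\|x_t'-z_t\|^2\le(1+\vartheta)\,\mathbb E\sum_t\|x_t'-y_t'\|^2+\frac2{\lambda_s}\mathbb E\,\Xi_s. \tag{20}$$

*Step 3: A cheap path.* Let $H_t=\max\{e_t+d_t,\ s_t,\ \|c_t\|\}$ and $H_0=0$. Since $\|c_t\|\le d_t+d_{t-1}+\bar G$, we have $[\![H]\!]\le9\Theta$. Call round $u$ *high* if $H_u>\vartheta s$. Every round of scale $s$ is high.

For a round $t$ of scale $s$, let $\tau$ be the last earlier round that is not high. Define $y_t'$ as $z_\tau$ plus the entrywise rounding of $y_t-y_\tau$ to the grid. Then
$$\|y_t'-y_t\|\le e_\tau+d_\tau+\vartheta s/2\le2\vartheta s .$$

The increment $c_u'$ of the rounded path in round $u\in(\tau,t]$ is $S$-sparse. Its grid indices satisfy $|k_i|\le\sqrt N|c_{u,i}|/(\vartheta s)+1$. This is at most $k_{\max}$, because $\mathrm{OPT}_S\le T^3\bar G^2$. By concavity of the logarithm,
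$$\ln\frac4{\nu_s(c_u')}\le\ln4+2S+2S\ln\Big(\frac{4N}S\cdot\frac{H_u}{\vartheta s}\Big)\le\frac{B_0H_u}{\vartheta s}.$$

If $\tau\le t^-$, then $y_{t^-}'$ lies on the same rounded path, and we use the first term of (17). Otherwise we use the term indexed by $\tau$. In both cases,
$$-\ln P_t(y_t'\mid y_{t^-}')\le\sum_{u\in(\max\{\tau,t^-\},\,t]}\ln\frac4{\nu_s(c_u')}.$$
For different rounds $t$ of scale $s$, these intervals are disjoint and contain only high rounds. Summing over the dyadic scales gives
$$\sum_s\frac{2\,\Xi_s}{\lambda_s}\le\frac{64B_0}{\vartheta^3r}\sum_uH_u\sum_{s<H_u/\vartheta}s\le\vartheta\sum_uH_u^2 .$$

*Step 4: Conclusion.* Sum (20) over the scales and use (19). The left side is at least $[\![e]\!]^2-3\vartheta\Theta^2$. The right side is at most
$$(1+\vartheta)\big([\![d]\!]+13\vartheta\Theta\big)^2+81\vartheta\Theta^2\le[\![d]\!]^2+109\vartheta\Theta^2 .$$
Hence
$$[\![e]\!]^2\le[\![d]\!]^2+0.28\,\epsilon\,\big([\![e]\!]^2+[\![d]\!]^2+T\bar G^2\big).$$
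Rearranging proves the theorem. ∎
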